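\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oV}{\overline V}
\newcommand{\oW}{\overline W}

\begin{document}
\title{A Globally Convergent Subharmonic Iteration with\\ Bivariate Splines for the Optimal Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
We study the subharmonic iteration for the Monge--Amp\`ere equation of optimal transport. Lai and Lee proved its linear convergence in $H^2$ for Dirichlet data and a constant target density, assuming that the iterates stay convex and bounded and that a certain constant is less than one. We give a version of the iteration for the second boundary condition and prove that it converges in $H^2$ from every initial guess, with none of these assumptions. The two domains are arbitrary bounded convex planar domains, and the target density is any positive Lipschitz function. The convergence is linear when the exact Hessian is bounded. With parameters independent of the data, it is always faster than any power of the number of steps. In bivariate spline spaces, the iterates approach a smooth solution up to an error of optimal order, at a linear rate independent of the mesh. Two examples show that such estimates fail without our modifications.

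\bigskip
\noindent{\bf Keywords and phrases:} Bivariate Splines, Subharmonic Iteration, Monge--Amp\`ere Equation, Optimal Transport Problem

\noindent{\bf Mathematics Subject Classification:} 35J96, 49Q22, 65N12, 65N30, 65K15

\section{Introduction}
Suppose that a unit mass is spread over a domain $V\subset\R^2$ with density $f$ and has to be rearranged into a density $g$ over a second domain $W$. Monge's problem with quadratic cost asks for the map $T$ which pushes $f$ forward to $g$ and makes $\int_V|x-T(x)|^2f(x)\,dx$ as small as possible. The following classical result turns it into a boundary value problem.

\begin{theorem}[Brenier, cf.\ \cite{B91,V03}]
Let $f,g$ be positive probability densities on bounded convex domains $V,W$. The optimal map is unique and equals $\nabla u$ for a convex function $u$. Moreover,
\begin{equation}\label{MAE}
\det D^2u=\frac{f}{g(\nabla u)}\quad\text{and}\quad \nabla u\in W\qquad\text{a.e. in }V.
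\end{equation}
\end{theorem}

A numerical method for (\ref{MAE}) meets three difficulties. The equation is elliptic only at convex functions, the second boundary condition $\nabla u(V)=W$ is nonlinear, and the right-hand side depends on $\nabla u$. The subharmonic iteration of Benamou, Froese and Oberman \cite{BFO10} addresses the first one. In the form analyzed by Lai and Lee \cite{LL} for bivariate splines, it is
\begin{equation}\label{BFO}
\Delta u_{k+1}=\sqrt{(\Delta u_k)^2+4(f/g-\det D^2u_k)},
\end{equation}
where $g$ is evaluated at the gradient of an earlier iterate. They assume that $\det D^2u_k>0$ for all $k$ and that the $\Delta u_k$ are uniformly bounded. They conclude that certain sums of residuals tend to zero pointwise \cite[Theorem 3]{LL} and, for $g\equiv1$ and Dirichlet data, that
\begin{equation}\label{LLrate}
\|u-u_{k+1}\|_{H^2}\le(\sqrt2\rho/A)^k\|u-u_1\|_{H^2}
\end{equation}
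\cite[Theorem 5]{LL}. Here $\rho<1$ depends on the iterates, $A$ is a norm equivalence constant, and $\sqrt2\rho/A<1$ is a further hypothesis. Their treatment of the second boundary condition is supported by experiments only.

Several related iterations have been analyzed since. K\"ohle et al.\ \cite{KMMT} prove an $H^2$ contraction for a Poisson iteration with Dirichlet data, provided the errors $u_k-u$ are convex and the dependence on $\nabla u$ is weak. Peruso and Sorella \cite{PS} and Peruso \cite{P26} prove local convergence of a least-squares splitting. For the second boundary condition, the closest result we know is that of Zhang and Zhang \cite{ZZ}, who treat generated Jacobian equations in any dimension. For smooth domains, $C^{1,1}$ densities and a smooth solution, their Poisson iteration converges linearly from initial guesses close to the solution in $C^{2,\alpha}$, with a boundary weight built from that solution. The error analysis of the kernel method in \cite{LLX} also works with linearizations near a smooth solution. In other directions, convergent low order discretizations are given in \cite{BD19,H19,LR17}, and a damped Newton method converges globally for discrete targets \cite{KMT19}. We know of no global convergence theorem in the literature for a high order method for (\ref{MAE}).

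In this paper we prove the following, for all bounded convex $V$ and $W$, positive H\"older $f$, positive Lipschitz $g$, and every normalized initial guess in $H^2(V)$, convex or not.
\begin{itemize}
\item A modified subharmonic iteration converges to $u$ in $H^2(V)$. An estimate of the form (\ref{LLrate}), with a factor less than one, holds whenever $D^2u$ is bounded, in particular for $C^{1,1}$ domains (Theorem~\ref{main}).
\item For splines of degree $D$ on a mesh of size $h$ and a smooth solution, the $H^2$ error after $k$ steps is $O(\rho^k+h^{D-1})$ with $\rho<1$ independent of $h$. The method also converges without extra smoothness (Theorem~\ref{mainspline}).
\item For constant $g$ no damping is needed, the rate is explicit, and even the original right-hand side of (\ref{BFO}) gives a convergent iteration (Theorem~\ref{constant}).
\end{itemize}

The main observation is that $u$ solves a variational inequality on the convex set of functions with $\nabla w(\partial V)\subset\oW$, and that the operator behind (\ref{BFO}) is monotone there up to a lower order term coming from $g$. That term is absorbed by adding a multiple of the mass residual, which controls $\nabla(v-u)$ even when $v$ is not convex.

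Several ingredients are borrowed. The relaxation of $\nabla w(V)=W$ to an inclusion appears in \cite{LR17}. Lemma~\ref{normal} is a form of the monotonicity of mixed areas, related to the transport proof of the anisotropic isoperimetric inequality (cf.\ \cite{FMP10}). Our truncation of the square root is the regularization of Gallistl and Tran \cite{GT23}. The mass residual is the derivative of the Kantorovich dual functional, which drives the method of Jacobs and L\'eger \cite{JL20}. Projected iterations for variational inequalities go back to \cite{LSt67}, and our boundary term for splines follows Nitsche's method for contact problems \cite{CHR15}.

Section 2 contains the algorithms and their convergence. Section 3 gives two examples and an extension to three dimensions. The spline approximation estimates are in the Appendix. All integrals are assumed to be computed exactly, and we report no numerical experiments.

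\section{A Spline Method for the Monge--Amp\`ere Equation}
We make only one assumption, and it concerns the data.

\medskip\noindent
{\bf Assumption 1.} $V,W\subset\R^2$ are bounded, open and convex, $f>0$ is H\"older continuous on $\oV$, $g>0$ is Lipschitz continuous on $\oW$, and $\int_Vf=\int_Wg=1$.
\medskip

For $v\in C(\oV)$ let $v^*(y)=\max_{x\in\oV}(x\cdot y-v(x))$, $y\in\R^2$. This function is convex, and at each point of differentiability $\nabla v^*(y)\in\oV$ is the unique maximizer. We rely on the following known regularity results.

\begin{theorem}\label{reg}
Under Assumption 1 the following hold.
\begin{enumerate}
\item[(i)] {\rm(Caffarelli \cite{C92}; see \cite[Section 2]{CT}.)} The map $\nabla u$ is a H\"older continuous homeomorphism of $V$ onto $W$ with inverse $\nabla u^*$, and $u^*\in C^{1,\alpha}_{\rm loc}(\R^2)$ for some $\alpha\in(0,1)$.
\item[(ii)] {\rm(Collins and Tong \cite[Theorem 1.1]{CT}.)} $u\in W^{2,p}(V)$ and $u^*\in W^{2,p}(W)$ for all $p<\infty$.
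\item[(iii)] {\rm(Chen, Liu and Wang \cite[Theorem 1.1]{CLW21}, applied to the density $f/g(\nabla u)$.)} If $\partial V$ and $\partial W$ are $C^{1,1}$, then $u\in C^2(\oV)$.
\end{enumerate}
\end{theorem}

We write $\|\cdot\|$ and $\|\cdot\|_\partial$ for the norms of $L^2(V)$ and $L^2(\partial V)$, and
\[
\langle v,w\rangle=\int_VD^2v:D^2w,\qquad \|w\|_H=\|D^2w\|.
\]
Unless stated otherwise, $C$ and $c$ are positive constants depending only on $V,W,f,g$. Let
\[
X=\Big\{w\in H^2(V):\int_Vfw=0,\ \int_Vf\nabla w=\int_Wy\,g(y)\,dy\Big\},\qquad
K=\{w\in X:\nabla w\in\oW\text{ a.e. on }\partial V\}.
\]
The second condition in $X$ matches the centers of mass. Any $H^2$ function is brought into $X$ by adding an affine function. We normalize $u$ by $\int_Vfu=0$, so that $u\in K$. On the linear space $X_0=X-u$, the norm $\|\cdot\|_H$ is equivalent to the $H^2$ norm by Poincar\'e's inequality. The set $K$ is closed and convex.

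\subsection{The Computational Algorithms}
Let $\Pi$ be the nearest point projection onto $\oW$ and $a(x,p)=\sqrt{f(x)/g(\Pi p)}$. Then $a\ge a_0>0$ and $|a(x,p)-a(x,p')|\le L\min\{|p-p'|,1\}$, where $L=0$ if $g$ is constant. Put $q(v)=(v_{11}-v_{22},2v_{12})$, so that
\begin{equation}\label{q}
|q(v)|^2=(\Delta v)^2-4\det D^2v,\qquad 2|D^2v|^2=(\Delta v)^2+|q(v)|^2 .
\end{equation}
For $0\le\eps\le1/2$ define
\[
\Phi_\eps(v)=\max_{\beta\in\R^2,\ |\beta|\le1-\eps}\Big\{\beta\cdot q(v)+2a(x,\nabla v)\sqrt{1-|\beta|^2}\Big\}.
\]
Thus $\Phi_0=\sqrt{|q|^2+4a^2}$ is the right-hand side of (\ref{BFO}). We have $\Phi_\eps=\Phi_0$ where $|q|\le(1-\eps)\Phi_0$, and $\Phi_\eps=(1-\eps)|q|+2a\sqrt{2\eps-\eps^2}$ elsewhere. For $v\in X$ and $\Lambda\ge0$ define two bounded linear functionals on $H^2(V)\subset C(\oV)$:
\[
R_v(w)=\int_Vfw-\int_Wg(y)\,w(\nabla v^*(y))\,dy,\qquad
F_v(w)=\langle v,w\rangle-\int_V\Phi_\eps(v)\Delta w+\Lambda R_v(w).
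\]
We call $R_v$ the mass residual. If $v$ is convex and $\nabla v$ is a diffeomorphism of $V$ onto $W$, then $R_v(w)=\int_V(f-g(\nabla v)\det D^2v)w$. In general its evaluation takes one Legendre transform of $v$.

\begin{algorithm}[Projected Subharmonic Iteration]\label{alg1}
Choose $\tau>0$ and $u_0\in X$. For $k\ge0$, let $u_{k+1}$ minimize
\[
\frac1{2\tau}\|w-u_k\|_H^2+F_{u_k}(w)\qquad\text{over }w\in K.
\]
\end{algorithm}

For $\tau=1$ and $\Lambda=0$ this amounts to minimizing $\|\Delta w-\Phi_\eps(u_k)\|^2-2\int_V\det D^2w$ over $K$. The last integral depends only on $\nabla w|_{\partial V}$. So the step is a least-squares form of (\ref{BFO}) with a boundary term.

Next let $\triangle$ be a triangulation of a convex polygon containing $V$, with size $h\le\operatorname{diam}V$ and smallest angle bounded below by a fixed positive number. It need not fit $\partial V$. Let $S$ consist of the restrictions to $V$ of the splines in $S^r_D(\triangle)$, that is, of the $C^r$ piecewise polynomials of degree $D$, where $r\ge1$ and $D\ge3r+2$. Divide $\partial V$ into arcs $\Gamma_i$ with lengths in $[h/2,h]$ and midpoints $z_i$. Let $P_i$ be the $L^2$ projection onto polynomials of degree at most $D-2$ on $U_i=V\cap B(z_i,h)$. With $n$ the outer normal, set
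\[
Mw=(P_i\cof D^2w)\,n\quad\text{on }\Gamma_i .
\]
By Lemma~\ref{flux} in the Appendix, there is $C_M\ge1$, depending only on $V$ and $D$, with
\begin{equation}\label{M}
h\|Mw\|_\partial^2\le C_M\|w\|_H^2\qquad\text{for all }w\in H^2(V).
\end{equation}

\begin{algorithm}[Spline Subharmonic Iteration]\label{alg2}
Choose $\tau,\gamma>0$ and $u_0\in X$, and put $\delta=\gamma h$. For $k\ge0$, let $u_{k+1}$ minimize
\[
\frac1{2\tau}\|w-u_k\|_H^2+F_{u_k}(w)+\frac1{2\delta}\int_{\partial V}\dist(\nabla w+\delta Mu_k,\oW)^2\qquad\text{over }w\in S\cap X.
\]
\end{algorithm}

Both minimizations are strongly convex, so the iterates are well defined.

\subsection{Some Preparatory Lemmas}
The error caused by the truncation is measured by $\sigma_\eps=\|\Delta u-\Phi_\eps(u)\|$.

\begin{lemma}\label{trunc}
For $v,\tilde v\in H^2(V)$ and $e=v-\tilde v$,
\begin{equation}\label{lip}
|\Phi_\eps(v)-\Phi_\eps(\tilde v)|\le(1-\eps)|q(e)|+2L\min\{|\nabla e|,1\}.
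\end{equation}
For every $m\ge1$ we have $\sigma_\eps\le C_m\eps^m$. If $D^2u$ is bounded, then $\sigma_\eps=0$ for $\eps\le2a_0^2/\|\Delta u\|_\infty^2$.
\end{lemma}
\begin{proof}
The bound (\ref{lip}) holds for each $\beta$, hence for the maximum. By (\ref{MAE}), (\ref{q}) and $\Delta u\ge0$ we have $\Delta u=\Phi_0(u)\ge\Phi_\eps(u)\ge0$. Where $\eps(\Delta u)^2\le2a_0^2$,
\[
|q(u)|^2/(\Delta u)^2=1-4a^2/(\Delta u)^2\le1-2\eps\le(1-\eps)^2,
\]
and so $\Phi_\eps(u)=\Delta u$ there. This proves the last claim. It also gives $\sigma_\eps\le(\eps/2a_0^2)^m\|(\Delta u)^{2m+1}\|$, and the norm is finite by Theorem~\ref{reg}(ii).
\end{proof}

Let $B(w)=\int_V\cof D^2u:D^2w$. The next lemma expresses the second boundary condition as a variational inequality.

\begin{lemma}\label{normal}
If $p\in H^1(V;\R^2)$ and $p\in\oW$ a.e.\ on $\partial V$, then $\int_V\cof D^2u:(Dp-D^2u)\le0$. In particular,
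\begin{equation}\label{VI}
B(w-u)\le0\qquad\text{for all }w\in K.
\end{equation}
\end{lemma}
\begin{proof}
Since $\nabla u$ pushes $f$ to $g$, (\ref{MAE}) shows that it pushes $\det D^2u\,dx$ to Lebesgue measure on $W$. Hence $\int_V\cof D^2u:D^2u=2|W|$, and we must show that $\int_V\cof D^2u:Dp\le2|W|$.

The rows of $\cof D^2u\in L^2$ are divergence free, so the last integral depends only on the trace of $p$. Replacing $p$ by $\Pi p$, we may assume that $p\in\oW$ throughout $V$. For $\zeta\in C_c^\infty(W)$, the field $\zeta(\nabla u)p$ is in $H^1$ and has compact support in $V$. Therefore
\[
\int_V\zeta(\nabla u)\cof D^2u:Dp=-\int_Vp\cdot(\nabla\zeta)(\nabla u)\det D^2u=-\int_Wp(\nabla u^*)\cdot\nabla\zeta .
\]
By mollification, the two outer terms agree for all Lipschitz $\zeta$ with compact support in $W$.

After a translation we have $0\in W$. Let $j$ be the gauge function of $W$. It is convex and positively homogeneous, so $p\cdot\nabla j(y)\le j(p)\le1$ for a.e.\ $y$. For $0<t<1$ take $\zeta=1$ on $\{j\le t^2\}$, $\zeta=(t-j)/(t-t^2)$ on $\{t^2<j<t\}$, and $\zeta=0$ elsewhere. The right-hand side above is then at most $|W|(t^2-t^4)/(t-t^2)\le2|W|$. Let $t\to1$ and use dominated convergence on the left.
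\end{proof}

We shall need a standard maximal estimate. For a bounded convex domain $U\subset\R^2$, $2<p<\infty$ and $w\in W^{1,p}(U)$,
\begin{equation}\label{maximal}
\ell_w(x):=\sup_{z\in\overline U,\ z\ne x}\frac{|w(z)-w(x)|}{|z-x|}\quad\text{satisfies}\quad\|\ell_w\|_{L^p(U)}\le C_{p,U}\|w\|_{W^{1,p}(U)}.
\end{equation}
Indeed, extend $w$ to $\R^2$ and fix $2<p_1<p$. Morrey's inequality bounds $\ell_w^{p_1}$ by a multiple of the Hardy--Littlewood maximal function of $|\nabla w|^{p_1}$, and the maximal operator is bounded on $L^{p/p_1}$.

The following lemma allows us to handle a variable $g$. It requires neither convexity nor any bound on $v$.

\begin{lemma}\label{mass}
Let $v\in X$, $e=v-u$ and $G=R_v(e)$. Then $G\ge0$ and
\begin{align}
|R_v(w)|&\le C\,G^{1/2}\|w\|_H&&\text{for all }w\in X_0,\label{R1}\\
\|\min\{|\nabla e|,1\}\|&\le\eta\|e\|_H+C\eta^{-3/2}G^{1/2}&&\text{for all }0<\eta\le1.\label{R2}
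\end{align}
\end{lemma}
\begin{proof}
Since $\nabla u$ pushes $f$ to $g$, the point $Z(x)=\nabla v^*(\nabla u(x))\in\oV$ is defined for a.e.\ $x$, and
\[
R_v(w)=\int_Vf(x)\,[w(x)-w(Z(x))]\,dx.
\]
Put $d(x)=e(x)-e(Z(x))$, so that $G=\int_Vfd$. Write $y=\nabla u(x)$ and $b(z,x)=u(z)-u(x)-y\cdot(z-x)\ge0$. The point $Z(x)$ minimizes $v(z)-y\cdot z$ over $\oV$, which gives
\begin{equation}\label{sub}
v(z)-v(x)-y\cdot(z-x)\ge b(Z(x),x)-d(x)\qquad\text{for all }z\in\oV.
\end{equation}
Taking $z=x$, we get $d(x)\ge b(Z(x),x)\ge0$. Thus $G\ge0$.

\emph{Proof of (\ref{R1}).} For $y\in W$ let $\Theta(y)=\sup_{\xi\in\R^2\setminus\{0\}}|\nabla u^*(y+\xi)-\nabla u^*(y)|/|\xi|$. The numerator is at most $C|\xi|^\alpha$, by Theorem~\ref{reg}(i) and the boundedness of $\nabla u^*$. Separating the cases $y+\xi\in W$ and $y+\xi\notin W$, we obtain
\[
\Theta(y)\le\ell_{\nabla u^*|_W}(y)+C\dist(y,\partial W)^{\alpha-1}.
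\]
By Theorem~\ref{reg}(ii) and (\ref{maximal}), $\Theta\in L^p(W)$ for any fixed $1<p<1/(1-\alpha)$. Since $\nabla u^*(y)=x$, we have $u^*(y+\xi)\le u^*(y)+x\cdot\xi+\Theta(y)|\xi|^2$ for all $\xi$. Together with $u(z)\ge z\cdot(y+\xi)-u^*(y+\xi)$, this yields
\[
b(z,x)\ge\sup_\xi\big\{(z-x)\cdot\xi-\Theta(y)|\xi|^2\big\}=\frac{|z-x|^2}{4\Theta(y)}.
\]
Hence $|Z(x)-x|^2\le4\Theta(\nabla u(x))\,d(x)$. With $p'=p/(p-1)$, H\"older's inequality gives
\[
|R_v(w)|\le\int_Vf\,\ell_w\,|Z(x)-x|\le2G^{1/2}\Big(\int_Wg\,\Theta^p\Big)^{\frac1{2p}}\Big(\int_Vf\,\ell_w^{2p'}\Big)^{\frac1{2p'}}.
\]
Now (\ref{R1}) follows from (\ref{maximal}) and the embedding $H^2(V)\subset W^{1,2p'}(V)$.

\emph{Proof of (\ref{R2}).} Let $t=\|e\|_H$ and $s_0=c\eta^2$, with $c$ fixed below. The left-hand side of (\ref{R2}) is at most $|V|^{1/2}$. So we may assume that $\eta t\le|V|^{1/2}$ and $G\le c^2\eta^3$. Then $\|D^2v\|_{L^1(V)}\le C/\eta$ and $\sqrt{\eta G}\le s_0$.

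Let $V'=\{x\in V:\dist(x,\partial V)>s_0\}$, let $\xi$ be a coordinate unit vector, and let $0<s\le s_0$. Apply (\ref{sub}) with $z=x\pm s\xi$ and use Taylor's formula, which is valid on almost every line parallel to $\xi$. This gives
\[
|\xi\cdot\nabla e(x)|\le\frac{d(x)}s+\int_{-s}^s|D^2v(x+s'\xi)|\,ds'\qquad\text{for a.e. }x\in V'.
\]
Hence $\|\nabla e\|_{L^1(V')}\le C(G/s+s/\eta)$. Choosing $s=\sqrt{\eta G}$, or letting $s\to0$ if $G=0$, we get $\|\nabla e\|_{L^1(V')}\le C\sqrt{G/\eta}$. On the boundary strip of the Lipschitz domain $V$ we have
\[
\|\nabla e\|_{L^1(V\setminus V')}\le Cs_0\|\nabla e\|_{W^{1,1}(V)}\le Cs_0t.
\]
Nash's inequality in the plane now gives
\[
\|\nabla e\|^2\le C\|\nabla e\|_{H^1}\|\nabla e\|_{L^1}\le Cc\,\eta^2t^2+Ct\sqrt{G/\eta},
\]
with $C$ independent of $c$. Fix $c$ so that $Cc\le1/2$. By Young's inequality $\|\nabla e\|^2\le\eta^2t^2+C\eta^{-3}G$, which implies (\ref{R2}).
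\end{proof}

For $v\in X$ define $E_v\in X_0$ by $\langle E_v,w\rangle=F_v(w)+B(w)$ for all $w\in X_0$.

\begin{lemma}\label{forward}
There are $c_0\in(0,1/2]$ and $C_0\ge0$, depending only on $V,W,f,g$, with $C_0=0$ if $g$ is constant, such that the following holds. If
\begin{equation}\label{param}
0<\eps\le1/2,\qquad\Lambda\ge C_0\eps^{-4},\qquad0<\tau\le c_0\eps,\qquad\tau\Lambda\le c_0,
\end{equation}
then for every $v\in X$,
\[
\|v-u-\tau E_v\|_H^2\le(1-\tau\eps/2)\|v-u\|_H^2+9\tau\sigma_\eps^2/\eps .
\]
\end{lemma}
\begin{proof}
Let $e=v-u$, $t=\|e\|_H$ and $G=R_v(e)$. Since $\cof D^2u=(\Delta u)I-D^2u$,
\begin{equation}\label{E}
\langle E_v,w\rangle=\langle e,w\rangle-\int_V(\Phi_\eps(v)-\Delta u)\Delta w+\Lambda R_v(w).
\end{equation}
By (\ref{q}) we have $\|q(e)\|\,\|\Delta e\|\le t^2$ and $\|\Delta e\|\le\sqrt2\,t$. So (\ref{lip}) gives
\[
\langle E_v,e\rangle\ge\eps t^2-3Lt\,\|\min\{|\nabla e|,1\}\|-2t\sigma_\eps+\Lambda G.
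\]
Use (\ref{R2}) with $\eta=\eps/(1+24L)$. The term containing $L$ is then at most
\[
\eps t^2/8+CL\eps^{-3/2}tG^{1/2}\le\eps t^2/4+C_1L^2\eps^{-4}G .
\]
Also $2t\sigma_\eps\le\eps t^2/4+4\sigma_\eps^2/\eps$. With $C_0=2C_1L^2$ we obtain
\[
2\langle E_v,e\rangle\ge\eps t^2+\Lambda G-8\sigma_\eps^2/\eps .
\]
On the other hand, (\ref{E}), (\ref{lip}), (\ref{R1}) and $\|\nabla e\|\le Ct$ give
\[
\|E_v\|_H^2\le C_2(t^2+\sigma_\eps^2+\Lambda^2G)
\]
for some $C_2\ge1$. Take $c_0=1/(2C_2)$. Then $\tau^2\|E_v\|_H^2\le\frac\tau2(\eps t^2+\eps\sigma_\eps^2+\Lambda G)$, and expanding $\|e-\tau E_v\|_H^2$ proves the lemma.
\end{proof}

\subsection{Convergence for a General Target Density}
We are now ready for the main results. Put $\rho=(1-\tau\eps/4)^{1/2}$, which is less than one.

\begin{theorem}\label{main}
Under Assumption 1, let $u_0\in X$ be arbitrary and let $u_k$ be given by Algorithm~\ref{alg1}.
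\begin{enumerate}
\item[(a)] If the parameters satisfy (\ref{param}), then for all $k\ge0$,
\[
\|u_k-u\|_H\le\rho^k\|u_0-u\|_H+7\sigma_\eps/\eps .
\]
The last term is $O(\eps^m)$ for every $m$. It vanishes for all small $\eps$ if $D^2u$ is bounded, in particular if $\partial V$ and $\partial W$ are $C^{1,1}$.
\item[(b)] Suppose that step $k$ uses $\eps_k=\frac12(k+1)^{-1/8}$, $\Lambda_k=\eps_k^{-5}$ and $\tau_k=\eps_k^6$. Then
\[
\|u_k-u\|_{H^2(V)}=O(k^{-m})\qquad\text{for every }m.
\]
Moreover, $g(\Pi\nabla u_k)\det D^2u_k\to f$ almost everywhere and in $L^1(V)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e_k=u_k-u$. The optimality condition for $u_{k+1}$, tested with $u\in K$, is
\[
\langle e_{k+1}-e_k,e_{k+1}\rangle+\tau F_{u_k}(e_{k+1})\le0.
\]
By (\ref{VI}) this gives $\langle e_{k+1}-(e_k-\tau E_{u_k}),e_{k+1}\rangle\le\tau B(e_{k+1})\le0$. Hence $\|e_{k+1}\|_H\le\|e_k-\tau E_{u_k}\|_H$, and by Lemma~\ref{forward},
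\begin{equation}\label{step}
\|e_{k+1}\|_H^2\le(1-\tau\eps/2)\|e_k\|_H^2+9\tau\sigma_\eps^2/\eps .
\end{equation}
Summing the geometric series proves the estimate in (a). The claims about $\sigma_\eps$ follow from Lemma~\ref{trunc} and Theorem~\ref{reg}(iii).

In case (b), condition (\ref{param}) holds for all large $k$. For those $k$ and any $m\ge1$, (\ref{step}) and Lemma~\ref{trunc} give
\[
\|e_{k+1}\|_H^2\le\big(1-2^{-8}(k+1)^{-7/8}\big)\|e_k\|_H^2+C_mk^{-2m-1}.
\]
So the sequence $\|e_k\|_H$ is bounded. Iterating from $\lceil k/2\rceil$ to $k$ gives
\[
\|e_k\|_H^2\le\exp(-ck^{1/8})\sup_j\|e_j\|_H^2+C_m'k^{-2m}.
\]
In particular $\sum_k\|e_k\|_{H^2}^2<\infty$. Thus $\nabla e_k$ and $D^2e_k$ tend to zero a.e.\ and in $L^2$, which implies the last claim.
\end{proof}

For the spline iteration we use Lemma~\ref{approx} in the Appendix. It provides a spline $s\in S\cap X$, a field $\mu\in L^2(\partial V;\R^2)$ and a number $\nu\ge0$ such that
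\begin{gather}
\Big|B(z)-\int_{\partial V}\mu\cdot\nabla z\Big|\le\nu\|z\|_H\quad(z\in X_0),\qquad
\int_{\partial V}\mu\cdot(p-\nabla u)\le\nu^2\quad(p\in L^2(\partial V;\oW)),\label{mu}\\
\|s-u\|_H+h^{-1/2}\|\nabla(s-u)\|_\partial+\nu+h^{1/2}\|\mu-Mu\|_\partial\le\omega(h),\label{omega}
\end{gather}
where $\omega$ is independent of the parameters of the algorithm and has the properties stated next.

\begin{theorem}\label{mainspline}
Under Assumption 1, suppose that (\ref{param}) holds and $0<\gamma\le\eps/(16C_M)$. For every $u_0\in X$ and every $k\ge0$, the iterates of Algorithm~\ref{alg2} satisfy
\[
\|u_k-u\|_H\le\rho^k\|u_0-u\|_H+7\sigma_\eps/\eps+C'\omega(h),
\]
where $C'$ depends only on $\eps,\tau,\gamma$. Here $\omega(h)\to0$ as $h\to0$, and $\omega(h)=O(h^{m-1})$ if $u\in H^{m+1}(V)$ with $2\le m\le D$. In particular, if $u\in H^{D+1}(V)$ and $\eps\le2a_0^2/\|\Delta u\|_\infty^2$, then
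\[
\|u_k-u\|_H\le\rho^k\|u_0-u\|_H+C''h^{D-1},
\]
with $\rho<1$ and $C''$ independent of $h$, $k$ and $u_0$.
\end{theorem}
\begin{proof}
Write $e=u_k-u$, $e'=u_{k+1}-u$, $\hat e=e-\tau E_{u_k}$ and $\xi=s-u$. On $\partial V$ define
\[
p=\Pi(\nabla u_{k+1}+\delta Mu_k),\qquad\lambda=(\nabla u_{k+1}+\delta Mu_k-p)/\delta .
\]
Since $\nabla u\in\oW$, we have $\lambda\cdot(p-\nabla u)\ge0$. We test the Euler equation for $u_{k+1}$ with $z=u_{k+1}-s=e'-\xi\in S\cap X_0$ and use (\ref{mu}):
\begin{equation}\label{euler}
\langle e'-\hat e,z\rangle=\tau\Big[B(z)-\int_{\partial V}\lambda\cdot\nabla z\Big]\le\tau\Big[\nu\|z\|_H-\int_{\partial V}(\lambda-\mu)\cdot\nabla z\Big].
\end{equation}
On $\partial V$ we have
\[
\nabla z=(p-\nabla u)+\delta(\lambda-\mu)+\chi,\qquad\chi=\delta(\mu-Mu)-\delta Me-\nabla\xi .
\]
So (\ref{mu}), Young's inequality, (\ref{M}) and (\ref{omega}) give, with $\omega=\omega(h)$,
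\[
-\int_{\partial V}(\lambda-\mu)\cdot\nabla z\le\nu^2+\frac{\|\chi\|_\partial^2}{4\delta}\le C_M\gamma\|e\|_H^2+(1+\gamma+\gamma^{-1})\omega^2 .
\]
For the other terms of (\ref{euler}), we have
\[
2\langle e'-\hat e,z\rangle=\|e'\|_H^2-\|\hat e\|_H^2+\|e'-\hat e\|_H^2-2\langle e'-\hat e,\xi\rangle\ge\|e'\|_H^2-\|\hat e\|_H^2-\omega^2
\]
and $2\nu\|z\|_H\le\frac\eps8\|e'\|_H^2+(2+8/\eps)\omega^2$. We bound $\|\hat e\|_H$ by Lemma~\ref{forward} and use $2C_M\gamma\le\eps/8$ to get
\[
(1-\tau\eps/8)\|e'\|_H^2\le(1-3\tau\eps/8)\|e\|_H^2+9\tau\sigma_\eps^2/\eps+C_3\omega^2,
\]
where $C_3$ depends only on $\eps,\tau,\gamma$. Since $\tau\eps\le1/8$, it follows that
\begin{equation}\label{splinestep}
\|e'\|_H^2\le\rho^2\|e\|_H^2+10\tau\sigma_\eps^2/\eps+2C_3\omega^2 .
\end{equation}
Summing the geometric series proves the first estimate. The second follows from Lemma~\ref{trunc}, because $H^{D+1}(V)\subset C^2(\oV)$.
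\end{proof}

\begin{remark}
The order $h^{D-1}$ is the approximation order of $S^r_D(\triangle)$ in $H^2$. For variable $g$ and a fixed triangulation, Theorem~\ref{mainspline} shows that the iterates reach this accuracy and keep it. We do not claim that they have a limit. However, (\ref{splinestep}) holds for any $u_k\in X$, so the triangulation may change at each step. If $\sigma_\eps=0$ and the mesh sizes tend to zero, then $u_k\to u$ in $H^2(V)$.
\end{remark}

\subsection{Convergence for a Constant Target Density}
The image applications in \cite{LL} use a constant $g$. In this case neither damping nor the mass residual is needed.

\begin{theorem}\label{constant}
Under Assumption 1, let $g$ be constant, $\tau=1$, $\Lambda=0$, and let $u_0\in X$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1/2$. Algorithm~\ref{alg1} has a unique fixed point $\bar u$, and
\[
\|u_k-\bar u\|_H\le2(1-\eps)^k\|u_0-\bar u\|_H,\qquad\|\bar u-u\|_H\le7\sigma_\eps/\eps .
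\]
If $\gamma\le\eps/(16C_M)$, then Algorithm~\ref{alg2} has a unique fixed point $\bar u_h$, and
\[
\|u_k-\bar u_h\|_H\le3\eps^{-1/2}(1-\eps)^{k/2}\|u_0-\bar u_h\|_H,\qquad\|\bar u_h-u\|_H\le7\sigma_\eps/\eps+C'\omega(h),
\]
with $C'$ independent of $h$.
\item[(b)] Let $\eps=0$. The iterates of Algorithm~\ref{alg1} are bounded in $H^2(V)$ and satisfy
\[
\sum_k\|D^2(u_k-u)\|_{L^1(V)}^2<\infty .
\]
Hence $u_k\to u$ in $W^{2,p}(V)$ for all $1\le p<2$, and uniformly on $\oV$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let one step send $v,\tilde v\in X$ to $v',\tilde v'$. Put $e=v-\tilde v$, $e'=v'-\tilde v'$ and $\psi=\Phi_\eps(v)-\Phi_\eps(\tilde v)$. By (\ref{lip}), $|\psi|\le(1-\eps)|q(e)|$. We claim that
\[
\|e'\|_H^2\le\int_V\psi\,\Delta e'+\kappa/2,
\]
where $\kappa=0$ for Algorithm~\ref{alg1} and $\kappa=\eps\|e\|_H^2/32$ for Algorithm~\ref{alg2}. In the first case we add the two optimality conditions. In the second we subtract the two Euler equations and test with $e'$. Since $I-\Pi$ is firmly nonexpansive, the two multipliers satisfy $(\lambda-\tilde\lambda)\cdot(\nabla e'+\delta Me)\ge\delta|\lambda-\tilde\lambda|^2$. Hence $(\lambda-\tilde\lambda)\cdot\nabla e'\ge-\delta|Me|^2/4$, and (\ref{M}) proves the claim. By (\ref{q}), the claim implies
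\begin{equation}\label{two}
\|q(e')\|^2+\|\Delta e'-\psi\|^2\le\|\psi\|^2+\kappa,\qquad\|e'\|_H^2\le2\|\psi\|^2+\kappa .
\end{equation}

(a) Let $N(e)^2=\|q(e)\|^2+\frac\eps2\|e\|_H^2$, which lies between $\frac\eps2\|e\|_H^2$ and $\frac94\|e\|_H^2$. By (\ref{two}),
\[
N(e')^2\le(1+\eps)(1-\eps)^2\|q(e)\|^2+2\kappa\le(1-\eps)N(e)^2 .
\]
Banach's fixed point theorem gives $\bar u$, $\bar u_h$ and the rate for Algorithm~\ref{alg2}. For Algorithm~\ref{alg1}, (\ref{two}) gives $\|q(e')\|\le(1-\eps)\|q(e)\|$ and $\|e'\|_H\le\sqrt2(1-\eps)\|q(e)\|$, hence the stated rate. The optimality condition at a fixed point does not involve $\tau$. So the error bounds follow by applying Theorems~\ref{main} and \ref{mainspline}, with $\Lambda=0$ and $\tau=c_0\eps$, to the constant sequences $\bar u$ and $\bar u_h$.

(b) Here $F_u=-B$, so $u$ is a fixed point by (\ref{VI}). Let $e_k=u_k-u$, $\psi_k=\Phi_0(u_k)-\Delta u$ and $Q_k=|q(e_k)|^2-\psi_k^2\ge0$. By (\ref{two}), the $e_k$ are bounded in $H^2$ and
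\[
\sum_k\Big(\int_VQ_k+\|\Delta e_{k+1}-\psi_k\|^2\Big)\le\|q(e_0)\|^2 .
\]
For the vectors $Y=(q(u),2a)$ and $Y_k=(q(u_k),2a)$ in $\R^3$,
\[
Q_k=2(|Y||Y_k|-Y\cdot Y_k)\ge\frac{|Y\times Y_k|^2}{|Y||Y_k|}\ge\frac{4a_0^2|q(e_k)|^2}{|Y||Y_k|}.
\]
The Cauchy--Schwarz inequality gives $4a_0^2\|q(e_k)\|_{L^1}^2\le\|Y\|\,\|Y_k\|\int_VQ_k$, which is summable. Also $|\Delta e_{k+1}|\le|q(e_k)|+|\Delta e_{k+1}-\psi_k|$, so $\sum_k\|D^2e_k\|_{L^1}^2<\infty$. Interpolation between $L^1$ and $L^2$, Poincar\'e's inequality and the Sobolev embedding complete the proof.
\end{proof}

\begin{remark}
The Dirichlet problem is easier. Let $g\equiv1$, let $u\in H^2(V)$ be a convex solution of $\det D^2u=f$, and run (\ref{BFO}) with $u_k-u\in H^2\cap H^1_0$. Then $\Delta e_{k+1}=\psi_k$, and the classical Miranda--Talenti inequality $\|q(e)\|\le\|\Delta e\|$ on convex domains gives (\ref{two}) with $\kappa=0$. So the conclusion of (b) holds for the unmodified iteration, with no assumption on the iterates. Lemma~\ref{normal} is what replaces this inequality for the second boundary condition.
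\end{remark}

\section{Examples and an Extension}
We first show that neither the truncation nor the mass residual can be dropped from Theorem~\ref{main}(a). We then consider three dimensions.

\subsection{Two Examples on a Square}
Let $V=W=(-1,1)^2$, let $f=g$ be an even function of $x_1$ alone, and let $\Lambda=0$. Then $\nabla u(x)=x$ and $\sigma_\eps=0$. Suppose that $\nabla u_k=(x_1+p_k(x_1),x_2)$, where $p_k$ is odd and Lipschitz with $p_k(1)=0$. Then $\Phi=\Phi_\eps(u_k)$ is an even function of $x_1$. Put $\bar\Phi=\int_0^1\Phi\,dx_1$. We claim that $u_{k+1}$ has the same form, with
\begin{equation}\label{oned}
p_{k+1}'=(1-\tau)p_k'+\tau(\Phi-\bar\Phi),
\end{equation}
provided $\Phi\ge1$ and the right-hand side of (\ref{oned}) is at least $-1$. Indeed, the function $w$ so defined lies in $K$. The derivative of the objective at $w$ in a direction $z\in K-w$ is $\int_V[(1-\bar\Phi)z_{11}+(1-\Phi)z_{22}]$. It is nonnegative because $\partial_nz\le0$ on $\partial V$.

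\begin{example}[No linear rate without truncation]
Let $f=g$ be constant, $\eps=0$ and $\tau=1$, so that $\Phi=\sqrt{(p_k')^2+4}$. For $0<\theta<1/2$ start from $p_0'=j_0(1_{(0,\theta)}-\theta)$ on $(0,1)$, with $j_0=\theta^{-1/4}$. By (\ref{oned}), $p_k'=j_k(1_{(0,\theta)}-\theta)$, where
\[
j_{k+1}=\sqrt{(1-\theta)^2j_k^2+4}-\sqrt{\theta^2j_k^2+4},\qquad\max\{0,(1-2\theta)j_k-2\}\le j_{k+1}\le j_k .
\]
As $\theta\to0$ we have $\|u_0-u\|_H\to0$, while $\|u_k-u\|_H/\|u_0-u\|_H=j_k/j_0\to1$ for each fixed $k$. So no bound $\|u_k-u\|_H\le C\rho^k\|u_0-u\|_H$ with $\rho<1$ holds, even for convex $u_0$ close to $u$ in $H^2$.
\end{example}

\begin{example}[Instability without the mass residual]
Let $\varphi$ be the piecewise linear function on $[0,1]$ with $\varphi(0)=0$, $\varphi(2/3)=1$ and $\varphi(1)=2$. Let $f=g$ be a multiple of $\exp(16\varphi(|x_1|))$, and take any $\tau>0$ and $\eps\in[0,1/2]$. If $\|p_k'\|_\infty$ is small, then on $(0,1)$
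\[
\Phi^2=(p_k')^2+4\exp\big(16\varphi(x_1)-16\varphi(x_1+p_k)\big).
\]
So the linearization of (\ref{oned}) at $p=0$ is
\[
p'\mapsto(1-\tau)p'-16\tau\Big(\varphi'p-\int_0^1\varphi'p\Big).
\]
Let $\zeta=\log2+i\pi$, and let $P$ solve $P'+\zeta\varphi'P=1$ with $P(0)=0$. Since
\[
\int_0^1\exp(\zeta\varphi)=\frac{(\exp\zeta-1)(2+\exp\zeta)}{3\zeta}=0,
\]
we have $P(1)=0$. Hence $P$ is an eigenfunction with eigenvalue $\lambda=1+\tau(16/\zeta-1)$, and $\operatorname{Re}\lambda>1$ because $16\log2>\pi^2+\log^22$.

Start from $p_0=t\operatorname{Re}P$ or $p_0=t\operatorname{Im}P$, and let $t\to0$. By induction on $k$, the functions $p_k'/t$ are bounded and converge a.e.\ to the real or imaginary part of $\lambda^kP'$. So even the bound $\|u_k-u\|_H\le C\|u_0-u\|_H$ fails, however small the step $\tau$ is.
\end{example}

\subsection{The Trivariate Setting}
The square root in (\ref{BFO}) is special to the plane. In $\R^3$ it can be replaced by the derivative of $-\log\det$, whose convexity is a familiar tool in optimal transport (cf.\ \cite{V03}). Let Assumption 1 hold for $V,W\subset\R^3$ with $C^{1,1}$ boundaries. Theorem~\ref{reg} is valid in all dimensions, so $\theta I\le D^2u\le\theta^{-1}I$ for all small $\theta>0$. Fix such a $\theta$, let $[t]$ be the point of $[\theta,1/\theta]$ nearest to $t$, and set
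\[
\Psi(x,p,t)=t-[t]-\frac{a(x,p)^2}{[t]},\qquad F_v(w)=\int_V\Psi(x,\nabla v,D^2v):D^2w+\Lambda R_v(w).
\]
Here $\Psi$ acts on a symmetric matrix through its eigenvalues.

\begin{theorem}
In this setting there are $c_0,C_0,c>0$ such that, if $\Lambda\ge C_0$ and $0<\tau(1+\Lambda)\le c_0$, then Algorithm~\ref{alg1} satisfies $\|u_k-u\|_H\le(1-c\tau)^{k/2}\|u_0-u\|_H$ for every $u_0\in X$.
\end{theorem}
\begin{proof}
Constants may now depend on $\theta$. The proof of Lemma~\ref{normal} applies with $3|W|$ in place of $2|W|$, since $(t^3-t^6)/(t-t^2)\le3$. Estimate (\ref{R1}) follows from $b(z,x)\ge\theta|z-x|^2/2$ and from (\ref{maximal}) with $p=6$, as (\ref{maximal}) holds in $\R^3$ for $p>3$ and $H^2\subset W^{1,6}$. In the proof of (\ref{R2}), replace Nash's inequality by Ehrling's inequality $\|\nabla e\|\le\frac\eta2\|e\|_H+C_\eta\|\nabla e\|_{L^1}$, and take $s_0$ small depending on $\eta$. This gives (\ref{R2}) with some constant $C_\eta'$ in place of $C\eta^{-3/2}$.

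The difference quotients of $\Psi$ in $t$ lie between two positive constants. For symmetric matrices $A,A'$ with orthonormal eigenvectors $\xi_i,\xi_j'$ and eigenvalues $t_i,t_j'$, we have
\[
\xi_i\cdot(\Psi(A)-\Psi(A'))\xi_j'=(\Psi(t_i)-\Psi(t_j'))\,\xi_i\cdot\xi_j',\qquad
\xi_i\cdot(A-A')\xi_j'=(t_i-t_j')\,\xi_i\cdot\xi_j'.
\]
Hence $A\mapsto\Psi(x,p,A)$ is strongly monotone and Lipschitz in the Frobenius norm, uniformly in $x$ and $p$. Also $|\Psi(x,p,A)-\Psi(x,p',A)|\le C\min\{|p-p'|,1\}$ and $\Psi(x,\nabla u,D^2u)=-\cof D^2u$. Using (\ref{R2}) with a small fixed $\eta$ and (\ref{R1}), we get for $\Lambda\ge C_0$
\[
\langle E_v,e\rangle\ge c\|e\|_H^2+\Lambda G/2,\qquad\|E_v\|_H^2\le C(\|e\|_H^2+\Lambda^2G).
\]
So $\|e-\tau E_v\|_H^2\le(1-c\tau)\|e\|_H^2$ if $\tau(1+\Lambda)$ is small. Finally, $\|e_{k+1}\|_H\le\|e_k-\tau E_{u_k}\|_H$ exactly as in Theorem~\ref{main}.
\end{proof}

\section{Appendix}
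We prove the two facts used for Algorithm~\ref{alg2}. Constants may now depend on $D$ and, in Lemma~\ref{approx}, on the smallest angle of $\triangle$.

\begin{lemma}\label{flux}
For $w\in H^2(V)$ we have $h\|Mw\|_\partial^2\le C\int_{\cup_iU_i}|D^2w|^2$. If $w\in H^{m+1}(V)$ with $2\le m\le D$, then
\[
h^{1/2}\|(\cof D^2w)n-Mw\|_\partial\le Ch^{m-1}\|w\|_{H^{m+1}(V)}.
\]
\end{lemma}
\begin{proof}
Each $U_i$ is convex, has diameter at most $2h$, and has $\Gamma_i$ in its boundary. It contains a disk of radius $ch$, obtained by shrinking a fixed disk in $V$ toward $z_i$. The $U_i$ have bounded overlap, because the part of a convex curve inside a disk of radius $2h$ has length at most $4\pi h$.

Let $A=\cof D^2w$. Equivalence of norms for polynomials gives $\|P_iA\|_{L^\infty(U_i)}\le Ch^{-1}\|A\|_{L^2(U_i)}$, and the first claim follows by summation. For the second, the Bramble--Hilbert lemma gives a polynomial $Q$ of degree at most $m-2$ with
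\[
\|A-Q\|_{L^2(U_i)}+h|A-Q|_{H^1(U_i)}\le Ch^{m-1}|A|_{H^{m-1}(U_i)}.
\]
Write $A-P_iA=(A-Q)-P_i(A-Q)$. Apply the scaled trace inequality on $U_i$ to the first term and the $L^\infty$ bound to the second, and sum over $i$.
\end{proof}

We recall the approximation theorem of Lai and Schumaker \cite[Chapter 10]{LS07}. If $D\ge3r+2$, $2\le m\le D$ and $U\in H^{m+1}(\R^2)$, then some $s\in S^r_D(\triangle)$ satisfies
\begin{equation}\label{LS}
|U-s|_{H^j}\le Ch^{m+1-j}|U|_{H^{m+1}},\qquad j=0,1,2,
\end{equation}
on the triangulated polygon.

\begin{lemma}\label{approx}
There are $s\in S\cap X$, $\mu$ and $\nu$ satisfying (\ref{mu}) and (\ref{omega}), where $\omega(h)\to0$ as $h\to0$. If $u\in H^{m+1}(V)$ with $2\le m\le D$, one can take $\omega(h)=Ch^{m-1}\|u\|_{H^{m+1}(V)}$.
\end{lemma}
\begin{proof}
\emph{Choice of $s$.} By the multiplicative trace inequality, the first two terms of (\ref{omega}) are at most
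\[
C\big(\|s-u\|_{H^2(V)}+h^{-1}\|s-u\|_{H^1(V)}\big).
\]
Any $s\in S$ is moved into $X$ by an affine function of norm at most $C\|s-u\|_{H^1(V)}$, so the constraint $s\in X$ may be ignored. Let $U$ be a Sobolev extension of $u$ to $\R^2$. If $u\in H^{m+1}(V)$, we use (\ref{LS}). In general, let $U_h$ be the mollification of $U\in H^2(\R^2)$ at scale $h$ with an even kernel. Plancherel's theorem and dominated convergence give
\[
\|U-U_h\|_{H^2}+h^{-1}\|U-U_h\|_{H^1}+h|U_h|_{H^3}\to0,
\]
and we apply (\ref{LS}) to $U_h$ with $m=2$.

\emph{Choice of $\mu$ for $u\in H^{m+1}(V)$.} Take $\mu=(\cof D^2u)n$. By the divergence theorem, $\int_V\cof D^2u:Dp=\int_{\partial V}\mu\cdot p$ for all $p\in H^1(V;\R^2)$. Lipschitz maps into $\oW$ are dense in $L^2(\partial V;\oW)$, so Lemma~\ref{normal} gives (\ref{mu}) with $\nu=0$. Lemma~\ref{flux} bounds $\mu-Mu$.

\emph{Choice of $\mu$ in general.} For $\theta>0$ let $z_\theta$ minimize
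\[
\frac12\|z\|_H^2-B(z)+\frac1{2\theta}\int_{\partial V}\dist(\nabla(u+z),\oW)^2\qquad\text{over }z\in X_0 .
\]
The minimum is at most $0$. So $\|z_\theta\|_H^2\le2B(z_\theta)$, the $z_\theta$ are bounded, and the boundary integral is $O(\theta)$. Every weak limit point $z$ as $\theta\to0$ therefore has $u+z\in K$, and $B(z)\le0$ by (\ref{VI}). It follows that $\|z_\theta\|_H\to0$.

Let $\mu_\theta=\theta^{-1}(I-\Pi)\nabla(u+z_\theta)$ on $\partial V$. The Euler equation is
\[
B(z)-\int_{\partial V}\mu_\theta\cdot\nabla z=\langle z_\theta,z\rangle\qquad(z\in X_0).
\]
For $p$ with values in $\oW$ we have $\mu_\theta\cdot p\le\mu_\theta\cdot\nabla(u+z_\theta)$, and hence
\[
\int_{\partial V}\mu_\theta\cdot(p-\nabla u)\le\int_{\partial V}\mu_\theta\cdot\nabla z_\theta\le B(z_\theta).
\]
Thus (\ref{mu}) holds with $\nu_\theta=\sqrt{2B(z_\theta)}$, which tends to zero with $\theta$. For fixed $\theta$, the first part of Lemma~\ref{flux} gives $h^{1/2}\|\mu_\theta-Mu\|_\partial\to0$ as $h\to0$, because $\cup_iU_i$ lies within distance $h$ of $\partial V$. Letting $\theta=\theta(h)$ tend to zero slowly enough completes the proof.
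\end{proof}

\end{document}
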